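\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ez}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bounded Regret and Asymptotic Optimality for\\ Infinitely Parameterized Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-armed bandits whose reward distributions are given by an unknown element of a known parameter set. If this set is finite, one algorithm has bounded regret at every parameter with an empty confusion set, and logarithmic regret at the others. We ask which infinite sets admit an algorithm that is best possible at all of their parameters at once. We answer this for every $\sigma$-compact set, with finitely valued or Gaussian rewards and with ties allowed. Bounded regret can be achieved at all parameters with an empty confusion set if and only if these parameters form a $\sigma$-compact set. The ratio of the regret to $\log T$ can be made to converge to the Graves--Lai constant everywhere if and only if that constant is a pointwise limit of continuous functions. Its lower limit can always be made equal to that constant everywhere. Both conditions hold for every semialgebraic parameter set. Both fail for a smooth curve of two-armed Bernoulli bandits, and for a compact convex set of two-armed bandits with three reward values.
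\end{abstract}

\section{Introduction}

In a Multi-Armed Bandits (MAB) problem, an agent repeatedly selects one of several arms and sees a random reward from that arm only. Lai and Robbins \cite{LR} showed that, for unrelated arms, learning which arm is best costs a regret of order $\log T$ in $T$ steps. If the arms are tied together by a parameter from a known set $\Theta$, the cost can be smaller. The lower bound is then $c(\theta)\log T$ \cite{ATA,GL}. The Graves--Lai constant $c(\theta)$ is the price of ruling out the \emph{confusion set} $B(\theta)$, which consists of the parameters that agree with $\theta$ on its best arm and have a better arm elsewhere.

Panaganti and Kalathil \cite{PK} studied finite sets $\Theta$. Their FP-UCB algorithm has bounded regret when $B(\theta)$ is empty and logarithmic regret otherwise. They stress that it is \emph{oblivious}, meaning that it need not be told which case holds. We ask whether this is a consequence of finiteness. For which parameter sets can the best performance at each parameter be obtained at all parameters by the same algorithm?

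The following picture shows the difficulty. Suppose that the confusion set is non-empty exactly when the mean of the best arm is rational. At each rational mean, the agent must eventually explore at a logarithmic rate. An irrational mean that is extremely close to a rational one looks the same until long after this exploration has begun. Some irrational means are this close to infinitely many rationals, and there the agent pays logarithmic regret again and again.

{\bf Our contribution:} For every $\sigma$-compact parameter set, we determine exactly which guarantees of bounded regret, and which upper bounds on the coefficient of $\log T$, can be achieved together (Theorem \ref{thm:main}). This has three consequences. An oblivious algorithm exists if and only if $\{\theta:B(\theta)=\varnothing\}$ is $\sigma$-compact. An asymptotically optimal algorithm exists if and only if $c$ is a pointwise limit of continuous functions. With no further condition, one algorithm makes the Graves--Lai inequality, which concerns a lower limit, an equality at every parameter.

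We then obtain an algorithm that is both oblivious and asymptotically optimal for every countable set, every semialgebraic set, every analytic family on a compact box, and every $\sigma$-compact convex set of Bernoulli or Gaussian bandits (Theorem \ref{thm:pos}). We do not assume that the best arm is unique, that $c$ is continuous, or that the optimal exploration rates are unique. Analytic cannot be replaced by smooth, and two reward values cannot be replaced by three in the convex case (Theorem \ref{thm:neg}). To our knowledge, these are the first such bandit problems shown to admit no asymptotically optimal algorithm.

{\bf Related work:} Agrawal et al.\ \cite{ATA} proved and attained the lower bound for finite $\Theta$, and Graves and Lai \cite{GL} extended this to compact sets under regularity conditions. Later algorithms for general structures \cite{CMP,DSK,DM} and for convex structures \cite{VG} also rely on regularity of the class or of the true parameter. Our examples show that compactness and convexity alone are not enough. For finite classes, Jun and Zhang \cite{JZ} combine bounded regret with a constant multiple of $c$.

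Bounded regret was obtained in \cite{BPR} from knowledge of the best mean and a lower bound on the gap. The closest work to ours is by Lattimore and Munos \cite{LM}. They prove bounded regret when every parameter that \emph{nearly} agrees with $\theta$ on its best arm has the same best arm. They call the remaining parameters with an empty confusion set ambiguous, and study them through examples. Theorem \ref{thm:main} says exactly which sets of ambiguous parameters can have bounded regret.

Our topological tools come from statistics with i.i.d.\ data. Le Cam and Schwartz \cite{LS} related consistent estimation to limits of continuous functions. Cover \cite{Cover} tested whether a mean is rational, outside a null set. Dembo and Peres \cite{DP} related the discernibility of hypotheses to separation by countable unions of closed sets. We borrow from this literature the Baire category argument and the use of slowly growing closed sets. The combination of a likelihood test, sparse forced sampling and planned exploration follows \cite{ATA,GL,CMP}.

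\section{Problem Formulation}

At each time $t=1,2,\ldots$, the agent selects an arm $a(t)\in[L]=\{1,\ldots,L\}$. The $n$th selection of arm $i$ yields a reward $X_i(n)$ with distribution $\theta_i\in\X$, and all rewards are independent. We treat two reward models together.
\begin{itemize}
\item[(F)] $\X$ is the set of distributions with full support on a fixed finite set $\mathcal Y\subset[0,1]$. We view them as probability vectors with the $\ell_1$ norm. This includes Bernoulli rewards.
\item[(G)] $\X$ is the set of Gaussian distributions with variance one. We identify them with their means in $\R$.
\end{itemize}
Let $\hat x_{i,n}$ be the empirical distribution in (F), or the empirical mean in (G), of $X_i(1),\ldots,X_i(n)$. It lies in the closure $\bar\X$. The KL-divergence $D(x\|y)$ is continuous on $\bar\X\times\X$, and is at least half the squared difference of the means. On products we use the maximum of the coordinate norms.

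The agent knows a set $\Theta\subseteq\X^L$ that contains the true parameter $\theta=(\theta_1,\ldots,\theta_L)$. We write $\mu_i(\theta)$ for the mean of arm $i$, $\mu^*(\theta)$ for the largest mean, $\Delta_i(\theta)=\mu^*(\theta)-\mu_i(\theta)$ for the gaps, and $A^*(\theta)$ for the set of optimal arms. If $n_i(T)$ is the number of selections of arm $i$ up to time $T$, the expected regret is
\[
R_\theta(T):=\sum_{i=1}^L\Delta_i(\theta)\,\E_\theta[n_i(T)].
\]
Algorithms may be randomized and are not given $T$. An algorithm is \emph{uniformly good} if $R_\theta(T)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. It has \emph{bounded regret} at $\theta$ if $\sup_TR_\theta(T)<\infty$. As in \cite{PK}, the bound may depend on $\theta$.

\section{Sieve Algorithm for Infinitely Parameterized Multi-Armed Bandits}

This section states the algorithm and the main theorem. Define the confusion set, and the set of parameters at which it is empty, by
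\begin{align*}
B(\theta)&:=\{\lambda\in\Theta:\ \lambda_i=\theta_i\text{ for all }i\in A^*(\theta),\text{ and }A^*(\theta)\not\subseteq A^*(\lambda)\},\\
\Ez&:=\{\theta\in\Theta:B(\theta)=\varnothing\}.
\end{align*}
Under $\lambda\in B(\theta)$ the arms in $A^*(\theta)$ share one mean, so none of them is optimal. For Bernoulli rewards and unique best arms, $B(\theta)$ is the confusion set of \cite{PK}.

For $z\in\R_+^L$, write $D_z(p\|\lambda):=\sum_iz_iD(p_i\|\lambda_i)$. The Graves--Lai constant is
\begin{equation}\label{eq:c}
c(\theta):=\min\big\{\langle z,\Delta(\theta)\rangle:\ z\in\R_+^L,\ D_z(\theta\|\lambda)\ge1\text{ for all }\lambda\in B(\theta)\big\}.
\end{equation}
The choice $z_i=2/\Delta_i(\theta)^2$ for the suboptimal arms is feasible, so
\[
c(\theta)\le\bar c(\theta):=\sum_{i\notin A^*(\theta)}\frac{2}{\Delta_i(\theta)}.
\]
The coordinates in $A^*(\theta)$ play no role in \eqref{eq:c}, so the minimum is attained. Since all divergences are finite, $c(\theta)=0$ if and only if $\theta\in\Ez$.

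We call a uniformly good algorithm \emph{oblivious} if it has bounded regret at every $\theta\in\Ez$. We call it \emph{asymptotically optimal} if $R_\theta(T)/\log T\to c(\theta)$ for every $\theta\in\Theta$. Our only assumption on $\Theta$ is the following.

\begin{assumption}\label{as}
$\Theta$ is $\sigma$-compact, that is, a countable union of compact sets.
\end{assumption}

This covers closed sets, open sets, countable sets and continuous images of $\R^d$. A subset of $\Theta$ is then $\sigma$-compact if and only if it is a countable union of relatively closed sets.

A \emph{sieve} is an increasing sequence of compact sets $\Theta_1,\Theta_2,\ldots$ with union $\Theta$, on each of which $A^*(\cdot)$ is locally constant. Sieves exist: if compact sets $K_m$ increase to $\Theta$, take
\begin{equation}\label{eq:Lambda}
\Lambda_m:=\{\theta\in K_m:\ \Delta_i(\theta)\notin(0,1/m)\text{ for all }i\}.
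\end{equation}
Given a sieve and $\theta\in\Theta_m$, define $c_m(\theta)$ by \eqref{eq:c} with $B(\theta)\cap\Theta_m$ in place of $B(\theta)$. Also define the set of alternatives
\[
H_m(\theta):=\{\lambda\in\Theta_m:A^*(\theta)\not\subseteq A^*(\lambda)\}.
\]
It is compact, and it is locally constant as a function of $\theta\in\Theta_m$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:cm}
The function $c_m$ is upper semicontinuous on $\Theta_m$, and its zero set is open in $\Theta_m$. Moreover, $c_m(\theta)$ increases to $c(\theta)$, and $\{c>r\}$ is $\sigma$-compact for every $r$.
\end{lemma}

A \emph{budget} is a lower semicontinuous function $g_m$ on $\Theta_m$ with $c_m\le g_m\le\bar c$. Lower semicontinuity is what allows a budget to be met when $\theta$ is known only approximately.

\begin{lemma}\label{lem:Z}
For every budget $g_m$ there are $\epsilon_m>0$ and a Borel map $Z_m:\bar\X^L\to\R_+^L$ with finitely many values such that the following holds. For all $\theta\in\Theta_m$, all $p,q\in\bar\X^L$ within $\epsilon_m$ of $\theta$, and all $\lambda\in H_m(\theta)$,
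\begin{align}
D_{Z_m(q)}(p\|\lambda)&\ge1,\label{eq:Z1}\\
\langle Z_m(q),\Delta(\theta)\rangle&\le g_m(\theta)+1/m,\label{eq:Z2}\\
\textstyle\sum_{i\in A^*(\theta)}D(p_i\|\lambda_i)&\ge\epsilon_m\qquad\text{if }g_m(\theta)=0.\label{eq:Z3}
\end{align}
Inequality \eqref{eq:Z2} holds also when $H_m(\theta)$ is empty.
\end{lemma}

The inputs of the algorithm are a sieve and a sequence of budgets. Fix positive integers $k_m$ with
\begin{equation}\label{eq:km}
k_m\ge\epsilon_m^{-8},\qquad k_m\ge\max_{q,i}Z_{m,i}(q),\qquad k_{m+1}>mk_m.
\end{equation}
Let $m(x)$ be the number of indices $m$ with $k_m\le x$, and put $\Theta_0=\varnothing$ and $Z_0=0$. The $j$th exploration increment is
\[
z(j):=Z_{m(j)}(q_j),\qquad q_j:=\big(\hat x_{i,\lceil\sqrt j\rceil}\big)_{i\in[L]}.
\]
By \eqref{eq:km}, $z_i(j)\le j$. In Algorithm \ref{alg}, $n_i$ and $\hat\mu_i$ denote the current number of samples and the current empirical mean of arm $i$. The counter $s$ never exceeds the episode number $k$.

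\begin{algorithm}[ht]
\caption{Sieve algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Select every arm once, and set $s=0$
\FOR{episode $k=1,2,\ldots$}
\LOOP
\STATE \emph{Refill:} while some arm $i$ has $n_i<k^2$ and $\hat\mu_i+n_i^{-1/4}\ge\max_j(\hat\mu_j-n_j^{-1/4})$, select such an arm
\STATE \emph{Test:} with $\tilde n_i=\min\{n_i,k^2\}$, and with an empty intersection read as $[L]$, compute
\[
\Pi_k=\Big\{\lambda\in\Theta_{m(\sqrt k)}:\sum_i\tilde n_iD(\hat x_{i,\tilde n_i}\|\lambda_i)<k-\sqrt k\Big\},\qquad A_k=\bigcap_{\lambda\in\Pi_k}A^*(\lambda)
\]
\STATE If $A_k\ne\varnothing$ or $s=k$, leave the loop
\STATE \emph{Explore:} set $s\leftarrow s+1$. Select each arm $i$ until $n_i\ge\sqrt s$. Compute $z(s)$, and then select each arm $i$ until $n_i\ge\sum_{j\le s}z_i(j)$
\ENDLOOP
\STATE \emph{Exploit:} if $A_k\ne\varnothing$, select the arm $\min A_k$ for $\lceil\exp(k-2\sqrt k)\rceil$ steps
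\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item[(i)] There is an algorithm such that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:always}
\liminf_{T\to\infty}\frac{R_\theta(T)}{\log T}=c(\theta)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\bar c(\theta).
\end{equation}
\item[(ii)] An oblivious algorithm exists if and only if $\Ez$ is $\sigma$-compact.
\item[(iii)] An asymptotically optimal algorithm exists if and only if $c$ is the pointwise limit of a sequence of continuous functions on $\Theta$.
\item[(iv)] More generally, let $S\subseteq\Theta$ and $f:\Theta\to[0,\infty]$. There is a uniformly good algorithm with
\begin{equation}\label{eq:goal}
\sup_TR_\theta(T)<\infty\ \text{ for all }\theta\in S,\qquad\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le f(\theta)\ \text{ for all }\theta\in\Theta
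\end{equation}
if and only if $S$ lies in a $\sigma$-compact subset of $\Ez$ and, for every $r>0$, the set $\{f<r\}$ lies in a $\sigma$-compact subset of $\{c<r\}$. In that case Algorithm \ref{alg}, with suitable inputs, satisfies both \eqref{eq:always} and \eqref{eq:goal}.
\end{enumerate}
\end{theorem}

In particular, if the conditions of (ii) and (iii) both hold, one algorithm has both properties.

\begin{remark}[Comparison with earlier results]
For finite $\Theta$ both conditions are trivial, and we recover the dichotomy of \cite{PK} in our reward models, with the exact constant and with ties. For infinite $\Theta$, some works, such as \cite{DM}, use a variant of \eqref{eq:c} in which \emph{every} parameter with a different best arm must be ruled out using a finite weight on the optimal arm. That variant also charges for limits of such parameters. It is at least $c(\theta)$, and it can be positive when $B(\theta)$ is empty, as it is in Theorem \ref{thm:neg}. Our upper bounds are for the smaller constant $c$.
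\end{remark}

The necessity statements use the known lower bound. The appendix includes its standard proof, to cover ties.

\begin{theorem}[Lower bound \cite{ATA,GL}]\label{thm:LB}
Every uniformly good algorithm satisfies $\liminf_{T}R_\theta(T)/\log T\ge c(\theta)$ for all $\theta\in\Theta$.
\end{theorem}

\begin{remark}[Knowledge of the horizon]
The proofs of Theorem \ref{thm:LB} and of our impossibility results treat each horizon separately. They remain valid if the agent is told $T$.
\end{remark}

\section{Analysis of the Sieve Algorithm}

We prove Theorem \ref{thm:main} through two propositions. The first bounds the regret in terms of the budgets, and the second constructs a good sieve. We need the following standard facts about the two reward models, which are verified in the appendix.

\begin{lemma}\label{lem:facts}
There is a constant $C$, depending only on $L$ and the reward model, such that:
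\begin{enumerate}
\item[(i)] For every algorithm and every $T$, the map $\theta\mapsto R_\theta(T)$ is continuous on $\X^L$.
\item[(ii)] $\Pp_\theta(\|\hat x_{i,n}-\theta_i\|>n^{-1/4})\le C\exp(-\sqrt n/C)$.
\item[(iii)] Let $F_k$ be the event that $\sum_in_iD(\hat x_{i,n_i}\|\theta_i)\ge k-\sqrt k$ for some $(n_1,\ldots,n_L)\in[k^2]^L$. Then $\Pp_\theta(F_k)\le Ck^C\exp(-k+\sqrt k)$.
\item[(iv)] Given $x\in\X$ and $\eta\in(0,1)$, every $p$ close enough to $x$ satisfies $D(p\|y)\ge(1-\eta)D(x\|y)-\eta$ for all $y\in\X$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:alg}
For any sieve, any budgets and any $\theta\in\Theta$, Algorithm \ref{alg} satisfies
\[
\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\limsup_{m\to\infty}g_m(\theta),\qquad
\liminf_{T\to\infty}\frac{R_\theta(T)}{\log T}\le\liminf_{m\to\infty}g_m(\theta).
\]
If $g_m(\theta)=0$ for all large $m$, then the regret at $\theta$ is bounded.
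\end{proposition}

\begin{proof}
We may assume that some arm is suboptimal. Let $\delta$ be the smallest positive gap. Fix $m_0$ with $\theta\in\Theta_{m_0}$. For the last statement, choose it so that also $g_m(\theta)=0$ for all $m\ge m_0$.

Let $J$ be the least integer such that
\begin{itemize}
\item $J\ge\max\{3,k_{m_0},(5/\delta)^4\}$,
\item $\|\hat x_{i,n}-\theta_i\|\le n^{-1/4}$ for all $i$ and all $n\ge\sqrt J$,
\item no event $F_k$ with $k\ge J$ occurs.
\end{itemize}
This random variable depends only on the array $(X_i(n))$, and all its moments are finite by Lemma \ref{lem:facts}(ii) and (iii). The second condition also bounds the error of the empirical means by $n^{-1/4}$. For $j\ge J$ we have $m(j)\ge m_0$. By \eqref{eq:km}, for such $j$,
\begin{equation}\label{eq:close}
\|\hat x_{i,n}-\theta_i\|\le j^{-1/8}\le\epsilon_{m(j)}\qquad\text{for all }i\text{ and all }n\ge\sqrt j.
\end{equation}

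\emph{Step 1: every episode $k\ge J^2$ exploits an optimal arm.}
Since $\theta\in\Theta_{m(\sqrt k)}$ and $F_k$ does not occur, we have $\theta\in\Pi_k$. Hence $A_k\subseteq A^*(\theta)$. It remains to show that $A_k$ is non-empty if the test is run with $s=k$.

In that case $\tilde n_i\ge\sqrt k$ and $\tilde n_i\ge\sum_{j\le k}z_i(j)$, because the last sum is at most $k^2$. Put $p=(\hat x_{i,\tilde n_i})_i$. For every $\lambda\in H_{m(\sqrt k)}(\theta)$,
\[
\sum_i\tilde n_iD(p_i\|\lambda_i)\ \ge\sum_{\sqrt k\le j\le k}D_{z(j)}(p\|\lambda)\ \stackrel{(a)}{\ge}\ k-\lceil\sqrt k\rceil+1\ \ge\ k-\sqrt k.
\]
Here (a) follows from \eqref{eq:Z1} at level $m(j)$: both $p$ and $q_j$ are within $\epsilon_{m(j)}$ of $\theta$ by \eqref{eq:close}, and $\lambda\in H_{m(j)}(\theta)$ because the sieve increases. So $\Pi_k$ is disjoint from $H_{m(\sqrt k)}(\theta)$, which gives $A_k\supseteq A^*(\theta)$.

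\emph{Step 2: exploitation has bounded regret.}
An episode $k\ge k_{m_0}^2$ can exploit a suboptimal arm only if $F_k$ occurs. By Lemma \ref{lem:facts}(iii),
\[
\sum_k\lceil\exp(k-2\sqrt k)\rceil\,\Pp_\theta(F_k)<\infty.
\]
The earlier episodes contribute a constant.

\emph{Step 3: refilling has bounded regret.}
In episodes $k\le J^2$, an arm is refilled only while $n_i<J^4$. By Step 1, after episode $J^2$ some optimal arm has at least $\exp(J^2-2J)\ge J$ samples. From then on, a suboptimal arm with $n_i\ge J$ satisfies
\[
\hat\mu_i+n_i^{-1/4}\le\mu_i(\theta)+2J^{-1/4}<\mu^*(\theta)-2J^{-1/4}\le\max_j(\hat\mu_j-n_j^{-1/4}),
\]
so it is not refilled. Each suboptimal arm is therefore refilled at most $J^4$ times, and $\E_\theta[J^4]<\infty$.

\emph{Step 4: the regret of exploration.}
Let $\ell(T)$ be the least $k\ge1$ with $\exp(k-2\sqrt k)\ge T$, so that $\ell(T)/\log T\to1$. By Step 1, time $T$ is reached by the end of episode $\max\{J^2,\ell(T)\}$. Hence $s\le\max\{J^2,\ell(T)\}$ at time $T$.

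The first $s$ exploration steps select arm $i$ at most $\sqrt s+\sum_{j\le s}z_i(j)$ times. The terms with $j\le J^2$ add up to at most $J^4$. To the other terms we apply \eqref{eq:Z2}, which is allowed by \eqref{eq:close}. Thus the regret of exploration up to time $T$ is at most
\[
G(\ell(T))+\big(\sqrt{\ell(T)}+2J^4\big)\sum_i\Delta_i(\theta),\qquad\text{where}\quad G(\ell):=\sum_{k_{m_0}\le j\le\ell}\Big(g_{m(j)}(\theta)+\frac1{m(j)}\Big).
\]
The function $G$ is deterministic. Taking expectations and adding Steps 2 and 3, we get
\begin{equation}\label{eq:RG}
R_\theta(T)\le G(\ell(T))+O\big(\sqrt{\log T}\big).
\end{equation}
Since $m(j)\to\infty$, this proves the bound on the upper limit.

For the lower limit, put $\ell_m=k_{m+1}-1\ge mk_m$ and $T_m=\lfloor\exp(\ell_m-2\sqrt{\ell_m})\rfloor$. Then $\ell(T_m)\le\ell_m$, $\ell_m/\log T_m\to1$, and
\[
G(\ell_m)\le(\bar c(\theta)+1)k_m+(g_m(\theta)+1/m)\ell_m.
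\]
So \eqref{eq:RG} gives $R_\theta(T_m)/\log T_m\le g_m(\theta)+o(1)$.

\emph{Step 5: the bounded case.}
Suppose that $g_m(\theta)=0$ for $m\ge m_0$. We show that $s$ never exceeds $J^2$. Consider a test run with $s=J^2$, necessarily in an episode $k\ge J^2$. Every arm has at least $J$ samples, so $|\hat\mu_i-\mu_i(\theta)|\le n_i^{-1/4}$ for all $i$. Every optimal arm therefore meets the second condition for refilling. Since refilling has just ended, $\tilde n_i=k^2$ for all $i\in A^*(\theta)$.

Let $m=m(\sqrt k)\ge m_0$. By \eqref{eq:km}, $\epsilon_m\ge k^{-1/16}$, while the estimates of the optimal arms have error at most $k^{-1/2}$. Inequality \eqref{eq:Z3} involves only these arms, so for all $\lambda\in H_m(\theta)$,
\[
\sum_i\tilde n_iD(\hat x_{i,\tilde n_i}\|\lambda_i)\ge k^2\epsilon_m\ge k.
\]
Hence $A_k\supseteq A^*(\theta)$, and the loop ends without increasing $s$. Exploration thus selects each arm at most $J+J^4$ times in all. With Steps 2 and 3, the regret is bounded.
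\end{proof}

The function $c_m$ is upper semicontinuous, while a budget must be lower semicontinuous. A budget must therefore overpay near the parameters at which $c_m$ jumps up. The next proposition builds a sieve for which no parameter is overcharged at all large levels.

\begin{proposition}\label{prop:sieve}
There are a sieve $(\Theta_m)$ and lower semicontinuous functions $h_m:\Theta_m\to[0,\infty]$ such that $h_m\ge c_m$ and $\liminf_mh_m(\theta)\le c(\theta)$ for every $\theta\in\Theta$.
\end{proposition}

\begin{proof}
Enumerate as $(I_u,N_u,z^u)$, $u=1,2,\ldots$, all triples consisting of a non-empty set $I_u\subseteq[L]$, a compact ball $N_u\subset\X^L$ with rational center and radius, and a rational vector $z^u\in\R_+^L$. Let $\pi_u(\lambda)=(\lambda_i)_{i\in I_u}$. With $\Lambda_l$ as in \eqref{eq:Lambda}, define
\[
V_u:=\Big\{\lambda\in\Theta:\ I_u\not\subseteq A^*(\lambda),\ \min_{p\in N_u}D_{z^u}(p\|\lambda)\le1\Big\},\qquad C_{u,l}:=\pi_u(V_u\cap\Lambda_l).
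\]
The sets $C_{u,l}$ are compact. We take the distance to the empty set to be infinite, and put
\begin{equation}\label{eq:sieve}
\Theta_m:=\bigcup_{n\le m}\Big\{\lambda\in\Lambda_n:\ \dist(\pi_u(\lambda),C_{u,l})\notin(0,1/m)\text{ for all }u,l\le n\Big\}.
\end{equation}
These sets are compact and increasing, and $\Theta_m\subseteq\Lambda_m$. A point of $\Lambda_n$ has to meet only finitely many conditions, and it meets them for large $m$. So $(\Theta_m)$ is a sieve.

We claim that, for every $u$ and every $v\notin\pi_u(V_u)$,
\begin{equation}\label{eq:far}
\dist\big(v,\pi_u(V_u\cap\Theta_m)\big)\ge\frac1{4m}\qquad\text{for infinitely many }m.
\end{equation}
Suppose not. Then there is $l\ge u$ such that for each $m\ge l$ some $\lambda^m\in V_u\cap\Theta_m$ has $\|\pi_u(\lambda^m)-v\|<1/(4m)$. We show by induction that $\pi_u(\lambda^m)\in C_{u,l}$. This holds for $m=l$. If it holds for $m$, then
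\[
\dist(\pi_u(\lambda^{m+1}),C_{u,l})<\frac1{4m}+\frac1{4(m+1)}<\frac1{m+1}.
\]
The point $\lambda^{m+1}$ lies in the $n$th set of the union defining $\Theta_{m+1}$, for some $n$. If $n\le l$, then $\lambda^{m+1}\in V_u\cap\Lambda_l$. If $n>l$, then \eqref{eq:sieve} forces the distance above to be zero. In both cases $\pi_u(\lambda^{m+1})\in C_{u,l}$. Letting $m\to\infty$ gives $v\in C_{u,l}\subseteq\pi_u(V_u)$, a contradiction. This proves \eqref{eq:far}.

Now define
\begin{align*}
Y_{u,m}&:=\Big\{\theta\in\Theta_m\cap N_u:\ A^*(\theta)=I_u,\ \dist\big(\pi_u(\theta),\pi_u(V_u\cap\Theta_m)\big)\ge\tfrac1{4m}\Big\},\\
h_m(\theta)&:=\min\{\langle z^u,\Delta(\theta)\rangle:\ u\le m,\ \theta\in Y_{u,m}\},
\end{align*}
with $\min\varnothing=\infty$. The sets $Y_{u,m}$ are compact, so $h_m$ is lower semicontinuous. If $\theta\in Y_{u,m}$ and $\lambda\in B(\theta)\cap\Theta_m$, then $\pi_u(\lambda)=\pi_u(\theta)$. Hence $\lambda\notin V_u$, and so $D_{z^u}(\theta\|\lambda)>1$. Thus $z^u$ is feasible for $c_m(\theta)$, which gives $h_m\ge c_m$.

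Finally, fix $\theta\in\Theta$ and $r>c(\theta)$. Slightly enlarging a minimizer of \eqref{eq:c} gives a rational $z$ with $\langle z,\Delta(\theta)\rangle<r$ and $\inf_{\lambda\in B(\theta)}D_z(\theta\|\lambda)>1$. By Lemma \ref{lem:facts}(iv), there is a rational ball $N\ni\theta$ with $D_z(p\|\lambda)>1$ for all $p\in N$ and $\lambda\in B(\theta)$. Let $u$ be the index of $(A^*(\theta),N,z)$. Then $V_u\cap B(\theta)=\varnothing$, that is, $\pi_u(\theta)\notin\pi_u(V_u)$. By \eqref{eq:far}, $\theta\in Y_{u,m}$ for infinitely many $m$. Hence $\liminf_mh_m(\theta)<r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with necessity in (iv). For a uniformly good algorithm, the following identities hold between subsets of $\Theta$:
\begin{align*}
\Big\{\sup_TR_\theta(T)<\infty\Big\}&=\bigcup_{n\ge1}\bigcap_{T\ge1}\{R_\theta(T)\le n\},\\
\Big\{\limsup_T\frac{R_\theta(T)}{\log T}<r\Big\}&=\bigcup_{n\ge2}\bigcap_{T\ge n}\{R_\theta(T)\le(r-1/n)\log T\}.
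\end{align*}
Both sets are $\sigma$-compact by Lemma \ref{lem:facts}(i). By Theorem \ref{thm:LB}, they lie in $\Ez$ and $\{c<r\}$ respectively. Under \eqref{eq:goal}, they contain $S$ and $\{f<r\}$ respectively.

For sufficiency, write the given $\sigma$-compact sets, for $S$ and for each rational $r>0$, as countable unions of compact sets. This yields a list of compact sets $K_j\subseteq\Theta$ and numbers $r_j\ge0$ with three properties:
\begin{itemize}
\item $c\le r_j$ on $K_j$,
\item every $\theta\in S$ lies in some $K_j$ with $r_j=0$,
\item $\inf\{r_j:\theta\in K_j\}\le f(\theta)$ for every $\theta\in\Theta$.
\end{itemize}
Take the sieve and the functions $h_m$ of Proposition \ref{prop:sieve}, and set
\[
g_m(\theta):=\min\Big\{\bar c(\theta),\ h_m(\theta),\ \min\{r_j:j\le m,\ \theta\in K_j\}\Big\}.
\]
Each of the three functions is lower semicontinuous on $\Theta_m$ and at least $c_m$, so $g_m$ is a budget. We have $\limsup_mg_m\le\min\{f,\bar c\}$ and $\liminf_mg_m\le c$. At each point of $S$, $g_m$ is eventually zero. Proposition \ref{prop:alg} and Theorem \ref{thm:LB} now give \eqref{eq:always} and \eqref{eq:goal}.

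Part (i) is the case $S=\varnothing$, $f=\infty$, and part (ii) is the case $S=\Ez$, $f=\infty$. Taking $S=\varnothing$ and $f=c$, we see that an asymptotically optimal algorithm exists if and only if every set $\{c<r\}$ is $\sigma$-compact. The sets $\{c>r\}$ always are, by Lemma \ref{lem:cm}. So the condition says that the preimage under $c$ of each open set is a countable union of closed sets. By the Lebesgue--Hausdorff theorem \cite[Section 24.B]{Kechris}, a real function on a separable metric space has this property if and only if it is a pointwise limit of continuous functions. This proves (iii).
\end{proof}

\begin{remark}[No intermediate rate]
Fix a positive function $\varphi(T)=o(\log T)$. For a uniformly good algorithm, the set where $R_\theta(T)=O(\varphi(T))$ is a $\sigma$-compact subset of $\Ez$, by the same argument as above. So another algorithm has bounded regret on that whole set. For example, a guarantee of $O(\log\log T)$ on a set of parameters can always be improved to $O(1)$.
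\end{remark}

\section{Examples}

We first verify the conditions of Theorem \ref{thm:main} for the usual kinds of structure, and then show that they can fail.

\begin{theorem}\label{thm:pos}
There is an algorithm that is both oblivious and asymptotically optimal in each of the following cases.
\begin{enumerate}
\item[(i)] $\Theta$ is countable.
\item[(ii)] $\Theta$ is compact and every parameter has a unique best arm.
\item[(iii)] $\Theta$ is semialgebraic, or is the image of a compact box under a map that is real analytic on a neighborhood of the box.
\item[(iv)] $\Theta$ is convex and $\sigma$-compact, and the rewards are Bernoulli or Gaussian.
\end{enumerate}
Moreover, for every $\sigma$-compact $\Theta$ and every Borel probability measure on it, some uniformly good algorithm has $R_\theta(T)/\log T\to c(\theta)$ for almost every $\theta$, and bounded regret for almost every $\theta\in\Ez$.
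\end{theorem}

\begin{proof}
In each case we check that $\Ez$ and the sets $\{c<r\}$ are $\sigma$-compact. This is clear in (i). In (ii), the constant sequence $\Theta_m=\Theta$ is a sieve, so these sets are open in $\Theta$ by Lemma \ref{lem:cm}.

In (iii), $\Theta$ is definable in $\R_{\mathrm{an},\exp}$, the real field with the exponential function and restricted analytic functions. The sets $\Ez$ and $\{c<r\}$ are given by first-order formulas in $\Theta$, the field operations and the logarithm, so they are definable too. This structure is o-minimal \cite{vdDM}. Hence every definable set is a finite union of cells, each homeomorphic to some $\R^d$ \cite[Chapter 3]{vdD}, and is therefore $\sigma$-compact.

In (iv), identify distributions with their means and fix a non-empty $I\subseteq[L]$. For $j\notin I$, let
\[
B_j(v):=\{\lambda\in\Theta:\ \lambda_i=v\text{ for all }i\in I,\ \lambda_j>v\}.
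\]
If $A^*(\theta)=I$, then $B(\theta)=\bigcup_{j\notin I}B_j(\mu^*(\theta))$. By convexity, $\{v:B_j(v)\ne\varnothing\}$ is an interval. So we can split the line into finitely many intervals $U$, possibly single points, on each of which every $B_j$ is always empty or never empty. Each set $Y=\{\theta\in\Theta:A^*(\theta)=I,\ \mu^*(\theta)\in U\}$ is $\sigma$-compact. It suffices to show that $Y\cap\{c\le r\}$ is closed in $Y$ for every $r\ge0$.

Let $\theta^n\to\theta$ in $Y$ with $c(\theta^n)\le r$. Passing to a subsequence, we may assume that $v_n=\mu^*(\theta^n)$ is monotone, and that minimizers $z^n$ of \eqref{eq:c} vanishing on $I$ converge to some $z$. Take $\lambda\in B_j(\mu^*(\theta))$. The segment from $\lambda$ to a fixed point of $B_j(v_1)$ contains points $\lambda^n\in B_j(v_n)$ that converge to $\lambda$. Hence $D_z(\theta\|\lambda)=\lim_nD_{z^n}(\theta^n\|\lambda^n)\ge1$. So $z$ is feasible at $\theta$, and $c(\theta)\le r$.

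For the last statement, $c$ is Borel by Lemma \ref{lem:cm}. Lusin's theorem gives compact sets on each of which $c$ is continuous, and whose countable union $W$ has full measure. Apply Theorem \ref{thm:main}(iv) with $S=W\cap\Ez$, with $f=c$ on $W$, and with $f=\infty$ elsewhere.
\end{proof}

Case (iii) includes linear, sparse, low-rank, Lipschitz and unimodal bandits, together with their finite unions and intersections. The guarantee holds at every parameter, including boundary points and discontinuities of $c$.

\begin{theorem}\label{thm:neg}
There are compact parameter sets $\Theta$ with two arms of each of the following kinds.
\begin{enumerate}
\item[(i)] The rewards are Bernoulli, and $\Theta$ is the image of a compact interval under a $C^\infty$ map.
\item[(ii)] The rewards lie in $\{0,\frac12,1\}$, and $\Theta$ is convex.
\end{enumerate}
For each of them and for every uniformly good algorithm, there are uncountably many $\theta\in\Theta$ at which arm $1$ is the unique best arm, $B(\theta)$ is empty, and
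\begin{equation}\label{eq:bad}
\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\ \ge\ \gamma(\theta):=\frac{\Delta_2(\theta)}{D(\theta_2\|\theta_1)}\ >\ 0.
\end{equation}
In particular, no algorithm is oblivious and no algorithm is asymptotically optimal.
\end{theorem}

In (i), $\gamma(\theta)$ is the Lai--Robbins constant of the unstructured problem. So the algorithm gains nothing from the structure in the upper limit at these parameters, although $c(\theta)=0$.

\begin{proof}
In each case we find a non-empty compact set $K\subseteq\Theta$ without isolated points, on which arm $1$ is the unique best arm, and a countable dense set $K'\subset K$, such that
\begin{equation}\label{eq:K}
c\ge\gamma\ \text{ on }K',\qquad K\setminus K'\subseteq\Ez.
\end{equation}
This is enough. Indeed, for $n\ge2$ the set
\[
\bigcup_{T\ge n}\{\theta\in K:R_\theta(T)>(\gamma(\theta)-1/n)\log T\}
\]
is open in $K$ by Lemma \ref{lem:facts}(i), and it contains $K'$ by Theorem \ref{thm:LB}. By the Baire category theorem, the intersection of these dense open sets is uncountable. Each of its points outside $K'$ has the required properties.

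(i) In the construction of the middle-thirds Cantor set, let $G_1$ and $G_2$ be the unions of the open intervals removed at the odd and at the even steps. Choose $C^\infty$ functions $\phi,\psi:\R\to[0,\frac14]$ that are positive exactly on $G_1$ and on $G_2$ respectively. Choose a $C^\infty$ function $\chi:\R\to[0,\frac18]$ that equals $0$ on $[0,1]$ and $\frac18$ on $[2,3]$. Put $x(t)=\frac14+\int_0^t\psi$, and define a curve on $[0,3]$ by
\[
\mu_1(t)=x(\min\{t,3-t\}),\qquad\mu_2(t)=\mu_1(t)+\phi(t)-\chi(t).
\]
It is $C^\infty$ because $x$ is constant on $[1,\infty)$. Both means stay in $[\frac18,\frac34]$.

Arm $1$ is suboptimal exactly for $t\in G_1$. The function $x$ is constant on each interval of $G_1$, so $Q=x(G_1)$ is countable. Between any two intervals of $G_1$ lies an interval of $G_2$, so they give different values of $x$. Each endpoint of an interval of $G_1$ is a limit of other such intervals. Hence $Q$ has no isolated points.

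Let $K=\{(v,v-\frac18):v\in\bar Q\}$, which lies on the part of the curve with $t\in[2,3]$. Let $K'$ be its subset with $v\in Q$. If $v\notin Q$, the confusion set is empty. If $v\in Q$, it contains $(v,v+\phi(t))$ for all $t$ in one interval of $G_1$. Letting $t$ tend to an endpoint of this interval, the constraints in \eqref{eq:c} give $z_2D(\theta_2\|\theta_1)\ge1$. This proves \eqref{eq:K}.

(ii) Here $\X$ is an open triangle. Let $\Gamma\subset\X$ be a circle, and let $y_1,y_2,\ldots$ be distinct points that are dense in $\Gamma$. Put $w=(-1,0,1)$, so that adding $tw$ to a distribution raises its mean by $t$. Choose $\delta>0$ with $p\pm\delta w\in\X$ for all $p\in\Gamma$. Let $\Theta$ be the convex hull of
\[
\{(p,p-\delta w):p\in\Gamma\}\ \cup\ \{(p,p):p\in\Gamma\}\ \cup\ \{(y_n,y_n+\delta w/n):n\ge1\}.
\]
This union is compact, so $\Theta$ is compact. Every $p\in\Gamma$ is an extreme point of the disc bounded by $\Gamma$. A point of $\Theta$ with first coordinate $p$ is therefore a convex combination of listed points with the same first coordinate. Such points are exactly the pairs $(p,p+tw)$, with $-\delta\le t\le\delta/n$ if $p=y_n$, and with $-\delta\le t\le0$ otherwise.

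Let $K=\{(p,p-\delta w):p\in\Gamma\}$, and let $K'$ be its subset with $p\in\{y_1,y_2,\ldots\}$. Outside $K'$ the confusion set is empty. For $p=y_n$ it is $\{(p,p+tw):0<t\le\delta/n\}$, and letting $t\to0$ proves \eqref{eq:K}.
\end{proof}

We close with three two-armed Bernoulli examples. Below, $v$ ranges over $[\frac14,\frac12]$, the sequence $y_1,y_2,\ldots$ lists the rationals in this interval, and $M=\{(v,\frac18)\}$. The first two examples show that the conditions in Theorem \ref{thm:main}(ii) and (iii) are independent.

First let $\Theta=M\cup\{(y_n,1-2^{-n-1}):n\ge1\}$. The values $c(y_n,\frac18)$ are positive and tend to zero, and $c$ vanishes elsewhere. Each set $\{c<r\}$ with $r>0$ has a finite complement, so an asymptotically optimal algorithm exists. But $\Ez\cap M$ is a copy of the irrationals in an interval, which is not $\sigma$-compact. So no algorithm is oblivious.

Next let $\Theta=M\cup\{(v,\frac78)\}\cup\{(y_n,\frac58):n\ge1\}$. Now $\Ez=\Theta\setminus M$ is $\sigma$-compact, so an oblivious algorithm exists. On $M$, the constant $c$ equals $(v-\frac18)/D(\frac18\|\frac58)$ at rational $v$ and $(v-\frac18)/D(\frac18\|\frac78)$ at irrational $v$. It has no point of continuity there, whereas a pointwise limit of continuous functions on an interval always has one. So no algorithm is asymptotically optimal.

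Finally, Assumption \ref{as} cannot be dropped from Theorem \ref{thm:main}(i). Let $\Theta$ consist of $(v,\frac18)$ for rational $v$ and $(v,\frac78)$ for irrational $v$. All confusion sets are empty. For a uniformly good algorithm, the closed sets $\{v:R_{(v,7/8)}(T)\le n\sqrt T\text{ for all }T\}$, $n\ge1$, cover the irrationals. By the Baire category theorem, one of them contains an interval, and hence a rational $v$. Inequality \eqref{eq:BH} of the appendix, with $\theta=(v,\frac18)$ and $\lambda=(v,\frac78)$, then gives $\liminf_TR_\theta(T)/\log T>0=c(\theta)$.

\section{Conclusion and Future Work}

We characterized the $\sigma$-compact parameter sets on which one bandit algorithm can be best possible at every parameter. The confusion set determines what is achievable at a single parameter. Whether these guarantees can be combined is a topological question. They can be combined for the standard structures, but not for all smooth or all convex ones.

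Our upper bounds are existence results. The inputs of the algorithm come from compactness arguments, and we make no claim about computation or about the size of the lower-order terms. It would be useful to have an efficient version with explicit bounds for semialgebraic sets. Nonparametric rewards and Markov decision processes are other natural settings for the same question.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:cm}}

\begin{proof}
Fix $\theta\in\Theta_m$ and $\eta>0$. We first show that there are $z\in\R_+^L$ and $\rho>0$ with
\begin{equation}\label{eq:local}
\langle z,\Delta(\theta)\rangle=(1+\eta)c_m(\theta),\qquad D_z(p\|\lambda)\ge1\ \text{ for all }\lambda\in H_m(\theta)\text{ and }\|p-\theta\|\le\rho.
\end{equation}
Let $y$ be $1+\eta$ times a minimizer for $c_m(\theta)$. The set $\{\lambda\in H_m(\theta):D_y(\theta\|\lambda)\le1\}$ is compact and disjoint from $B(\theta)$. On this set, $\sum_{i\in A^*(\theta)}D(\theta_i\|\lambda_i)$ is therefore bounded below by a positive constant. Obtain $z$ from $y$ by adding a large constant to the coordinates in $A^*(\theta)$. The cost does not change, and $D_z(\theta\|\lambda)>1$ on all of $H_m(\theta)$. Continuity of $D$ and compactness of $H_m(\theta)$ give $\rho$.

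For $\theta'\in\Theta_m$ close to $\theta$, we have $A^*(\theta')=A^*(\theta)$, and so $B(\theta')\cap\Theta_m\subseteq H_m(\theta)$. Then \eqref{eq:local} gives $c_m(\theta')\le\langle z,\Delta(\theta')\rangle$. Letting $\theta'\to\theta$ and then $\eta\to0$ proves upper semicontinuity. If $c_m(\theta)=0$, then $z$ is supported on $A^*(\theta)=A^*(\theta')$, so $c_m(\theta')=0$.

Clearly $c_m(\theta)$ increases with $m$ and is at most $c(\theta)$. Minimizers for $c_m(\theta)$ that vanish on $A^*(\theta)$ form a bounded sequence, and each limit point is feasible in \eqref{eq:c}. Hence $c_m(\theta)\to c(\theta)$. It follows that
\[
\{c>r\}=\bigcup_m\{\theta\in\Theta_m:c_m(\theta)\ge r+1/m\},
\]
which is a countable union of compact sets.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:Z}}

\begin{proof}
We may assume that $\Theta_m$ is non-empty. For each $\xi\in\Theta_m$, take $z^\xi$ from \eqref{eq:local}, with $\eta$ so small that $\langle z^\xi,\Delta(\xi)\rangle<g_m(\xi)+1/m$. The function $g_m$ is lower semicontinuous, $\Delta$ is continuous, and $H_m$ is locally constant. So there is $\rho_\xi>0$ such that \eqref{eq:Z1} and \eqref{eq:Z2} hold with $z^\xi$ in place of $Z_m(q)$, whenever $\theta\in\Theta_m$ and $p$ are within $4\rho_\xi$ of $\xi$.

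Cover $\Theta_m$ by finitely many open balls with centers $\xi$ and radii $\rho_\xi$, and let $\epsilon_m$ be the smallest radius. Put $Z_m(q)=z^\xi$ for the first center $\xi$ with $\|q-\xi\|\le2\rho_\xi$, and $Z_m(q)=0$ if there is none. If $p$ and $q$ are within $\epsilon_m$ of $\theta\in\Theta_m$, such a center exists. It satisfies $\|\theta-\xi\|\le3\rho_\xi$ and $\|p-\xi\|\le4\rho_\xi$. This proves \eqref{eq:Z1} and \eqref{eq:Z2}.

The zero set of $g_m$ is closed, so the pairs $(\theta,\lambda)$ with $g_m(\theta)=0$ and $\lambda\in H_m(\theta)$ form a compact set. For such a pair, $c_m(\theta)=0$, and so $\lambda\notin B(\theta)$. Thus $\sum_{i\in A^*(\theta)}D(p_i\|\lambda_i)$ is positive at $p=\theta$. It is also continuous in $(p,\theta,\lambda)$. By compactness, \eqref{eq:Z3} holds after decreasing $\epsilon_m$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:facts}}

\begin{proof}
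(i) The count $n_i(T)$ is a bounded function of the algorithm's random seed and the first $T$ rewards of each arm. The law of these rewards is continuous in $\theta$ in total variation. The gaps are continuous as well.

(ii) In (F), apply Hoeffding's inequality to the frequency of each element of $\mathcal Y$. In (G), use the Gaussian tail bound.

(iii) By a union bound it suffices to treat one of the $k^{2L}$ vectors $(n_i)$. Let $W=\sum_in_iD(\hat x_{i,n_i}\|\theta_i)$ and $b=k-\sqrt k$. In (F), the empirical distributions take at most $(k^2+1)^{L|\mathcal Y|}$ joint values. By the method of types, each value with $W\ge b$ has probability at most $e^{-b}$. In (G), $2W$ is chi-squared with $L$ degrees of freedom. So $\E_\theta[e^{(1-1/k)W}]=k^{L/2}$, and Markov's inequality gives $\Pp_\theta(W\ge b)\le k^{L/2}e^{1-b}$.

(iv) In (G), use $(p-y)^2\ge(1-\eta)(x-y)^2-(p-x)^2/\eta$. In (F), let $\mathrm{Ent}$ denote entropy and take $0<\eta'\le\eta$. Every $p$ near $x$ satisfies $p\ge(1-\eta')x$ coordinatewise, and then
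\[
D(p\|y)=\sum_{a\in\mathcal Y}p(a)\log\frac1{y(a)}-\mathrm{Ent}(p)\ge(1-\eta')D(x\|y)+(1-\eta')\mathrm{Ent}(x)-\mathrm{Ent}(p).
\]
The last two terms add up to at least $-\eta$ if $\eta'$ is small and $p$ is close to $x$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:LB}}

\begin{proof}
Let $\theta,\lambda\in\X^L$ have disjoint sets of optimal arms, and let $\delta$ be the smallest positive gap under either parameter. Let $E$ be the event that the arms in $A^*(\theta)$ receive at least half of the first $T$ selections. Then
\begin{equation}\label{eq:BH}
R_\theta(T)+R_\lambda(T)\ \ge\ \frac{\delta T}2\big(\Pp_\theta(E^c)+\Pp_\lambda(E)\big)\ \stackrel{(a)}{\ge}\ \frac{\delta T}4\exp\Big(-\sum_i\E_\theta[n_i(T)]D(\theta_i\|\lambda_i)\Big).
\end{equation}
Here (a) follows from the Bretagnolle--Huber inequality and the divergence decomposition \cite[Theorem 14.2 and Lemma 15.1]{book}.

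Take a sequence of horizons along which $R_\theta(T)/\log T$ tends to its lower limit, which we may assume to be finite. Along a subsequence, $\E_\theta[n_i(T)]/\log T$ converges to some $z_i$ for every suboptimal arm $i$. Put $z_i=0$ for the optimal arms. For $\lambda\in B(\theta)$, the optimal arms contribute nothing to the sum in \eqref{eq:BH}, and uniform goodness gives $D_z(\theta\|\lambda)\ge1$. So the lower limit equals $\langle z,\Delta(\theta)\rangle\ge c(\theta)$.
\end{proof}

\end{document}
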